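# Recovering a Pair of Convex Sets from its Least Deviation Function

Claude

*Autonomous unpublished manuscript*

The least deviation function of two closed convex sets $K_1,K_2$ assigns to $z$ the infimum of $\|y_1-y_2\|$ over all decompositions $z=y_1+y_2$ with $y_i\in K_i$. We ask to what extent this function determines the sets. It never distinguishes two pairs with the same union and the same intersection. For compact sets in Euclidean space whose sum has interior points, we prove that any further ambiguity requires a right angle: some planar orthogonal projection of $K_1+K_2$ must have two adjacent perpendicular sides. This cannot happen if one of the sets is a smooth body. We describe all pairs sharing a least deviation function for compact sets in the Euclidean plane and for polytopes in every Euclidean space. For two bounded strictly convex bodies in a strictly convex reflexive Banach space, the function always determines the union and the intersection.

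*Keywords:* Least deviation decomposition, metric projection, Minkowski sum, inverse problem

*Mathematics Subject Classification:* 52A20, 52A41, 52B11, 41A65

## 1. Introduction

Let $C(H)$ be the class of nonempty closed convex subsets of a real normed space $H$. In their study of decompositions with respect to $K_1,K_2\in C(H)$, Luc, Martínez-Legaz and Seeger [4] introduced the *least deviation function*
$$f_{K_1,K_2}(z):=\inf\{\|y_1-y_2\| : y_1\in K_1,\ y_2\in K_2,\ y_1+y_2=z\}. \tag{1.1}$$
A pair attaining the infimum is a *least deviation decomposition* of $z$. Their last theorem shows that two closed convex cones in a Hilbert space satisfy $f_{K_1,K_2}=\|\cdot\|$ exactly when they are mutually polar, which is the setting of Moreau's theorem [5]. It thus finds all pairs of cones having one particular least deviation function. We ask the same question for other functions: *given $f_{K_1,K_2}$, can one find $K_1$ and $K_2$?*

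Some information is visible at once. The domain of (1.1) is $K_1+K_2$, and its infimum is the gap $\delta(K_1,K_2)$ between the two sets [4, Proposition 6.4]. The following terminology helps to say how much more can be expected.

**Definition 1.1.** Two pairs $(K_1,K_2)$ and $(L_1,L_2)$ of sets in $C(H)$ are *equivalent* if $f_{K_1,K_2}=f_{L_1,L_2}$. Each is a *rearrangement* of the other if
$$K_1\cup K_2=L_1\cup L_2\quad\text{and}\quad K_1\cap K_2=L_1\cap L_2.$$
A pair is *identifiable* if every pair equivalent to it is a rearrangement of it.

Rearrangements are always equivalent (Proposition 2.1), so identifiability is the best possible outcome. For disjoint sets it means that both sets are determined, up to their order. Even for compact sets it may fail.

**Example 1.2.** Let $H=H_1\times H_2$ be an orthogonal product of Hilbert spaces, and let $A_i,B_i\in C(H_i)$. The square of (1.1) splits over the factors, so the pairs
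$$(A_1\times A_2,\ B_1\times B_2)\quad\text{and}\quad(A_1\times B_2,\ B_1\times A_2)$$
are equivalent. Their unions differ in general.

**Example 1.3.** In the Euclidean plane, put $T(s,t):=\{x : x_1\ge s,\ x_2\ge t,\ x_1+x_2\le 1\}$. For $s,t>0$ with $s+t<1$, the pairs of triangles $(T(0,0),T(s,t))$ and $(T(s,0),T(0,t))$ are equivalent (Remark 6.2). Again the unions differ, although none of the sets is a product.

Both examples contain right angles, and our purpose is to show that this is unavoidable. Let $K_1,K_2$ be compact convex sets in Euclidean space, and suppose that $K_1+K_2$ has interior points. We prove that the pair is identifiable unless a planar orthogonal projection of $K_1+K_2$ has two adjacent perpendicular sides (Theorem 4.3). If the sets are polytopes, the pair is identifiable unless $K_1+K_2$ has a right dihedral angle (Corollary 7.2).

We also give necessary and sufficient conditions for equivalence, for all planar compact convex sets (Theorem 6.1) and for all polytopes (Theorem 7.1). For polytopes, a complete invariant consists of the Minkowski sum and one number for each of its faces. We do not obtain a complete description for nonpolyhedral sets in dimension at least three, or for unbounded sets.

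In a Hilbert space the problem is tied to the sum $P_{K_1}+P_{K_2}$ of the metric projections. The closest earlier work known to us asks when such a sum is itself a projection. This was answered by Zarantonello [8] for cones, and by Bauschke, Bui and Wang [2] in general: $\langle P_{K_1}x,P_{K_2}x\rangle$ must be independent of $x$. The elementary Proposition 2.2 is a four-set version of their computation. The identity $P_{K_1}+P_{K_2}=P_{K_1\cup K_2}+P_{K_1\cap K_2}$, for a convex union, is classical in valuation theory (see [6]). Our identifiability results supply a converse to it. The determination of a single convex function from the norm of its proximal mapping is treated by Vilches [7]. We know of no earlier treatment of the inverse problem for pairs.

The material is arranged as follows:

Section 2. Equivalent pairs.
Section 3. Strictly convex bodies in normed spaces.
Section 4. Ambiguity and right angles.
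Section 5. Localizing the squared distance.
Section 6. Compact sets in the plane.
Section 7. Polytopes.
Section 8. Sums of two projections.

## 2. Equivalent Pairs

For $K\in C(H)$ we write $d_K$ for the distance function, $h_K$ for the support function, and $N_K(p)$ for the normal cone at $p\in K$. The face $F_K(u)$ is the set of maximizers of $\langle u,\cdot\rangle$ over $K$. A *body* is a bounded member of $C(H)$ with nonempty interior. If $M=K_1+K_2$ and $p_i\in K_i$, then
$$F_M(u)=F_{K_1}(u)+F_{K_2}(u),\qquad N_M(p_1+p_2)=N_{K_1}(p_1)\cap N_{K_2}(p_2).$$
Equivalent pairs have the same sum. In particular, a pair equivalent to a bounded pair is bounded.

**Proposition 2.1.** *In any normed space, a pair is equivalent to each of its rearrangements.*

**Proof.** Let $(L_1,L_2)$ be a rearrangement of $(K_1,K_2)$, and take $y_i\in K_i$. By symmetry, it suffices to show that $f_{L_1,L_2}(y_1+y_2)\le\|y_1-y_2\|$. This is clear if one of the two points lies in $L_1$ and the other in $L_2$.

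Otherwise both lie in the same set, say $L_1$. The segment $[y_1,y_2]$ is then covered by $K_1$ and $K_2$ and meets both. By connectedness it contains a point $m\in K_1\cap K_2\subseteq L_2$. The point $y_1+y_2-m$ also belongs to the segment. Hence $(y_1+y_2-m,m)\in L_1\times L_2$ has deviation at most $\|y_1-y_2\|$. □

In a Hilbert space we use the following standard facts [3]. One has $\nabla d_K^2=2(I-P_K)$. For $p\in K$, the equality $P_Kx=p$ means that $x-p\in N_K(p)$. Finally,
$$\|P_Kx-P_Kx'\|^2\le\langle P_Kx-P_Kx',x-x'\rangle, \tag{2.1}$$
and the same inequality holds for $I-P_K$.

**Proposition 2.2.** *Let $H$ be a Hilbert space. The pairs $(K_1,K_2)$ and $(L_1,L_2)$ are equivalent if and only if*
$$d_{K_1}^2+d_{K_2}^2=d_{L_1}^2+d_{L_2}^2. \tag{2.2}$$
*In that case, for every $x\in H$, the points $p_i=P_{K_i}x$ and $q_i=P_{L_i}x$ form a possibly degenerate rectangle:*
$$p_1+p_2=q_1+q_2,\qquad\langle p_1-q_1,\ p_1-q_2\rangle=0. \tag{2.3}$$

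**Proof.** By the parallelogram law, as in [4, Proposition 2.5],
$$\tfrac14\big(f_{K_1,K_2}(z)^2+\|z\|^2\big)=\inf\{\tfrac12\|y_1\|^2+\tfrac12\|y_2\|^2 : y_i\in K_i,\ y_1+y_2=z\}.$$
This function of $z$ is convex, and it is lower-semicontinuous by weak compactness. It therefore carries the same information as its Legendre-Fenchel conjugate, which is $\|\cdot\|^2-\frac12(d_{K_1}^2+d_{K_2}^2)$. This proves the first assertion.

Differentiating (2.2) gives the first equality in (2.3). A second use of the parallelogram law turns (2.2) into $\|p_1-p_2\|=\|q_1-q_2\|$. A parallelogram with equal diagonals is a rectangle. □

Condition (2.2) is unchanged if we reorder a pair or exchange the two pairs. We shall use these relabelings freely.

## 3. Strictly Convex Bodies in Normed Spaces

A body is *strictly convex* if its boundary contains no nondegenerate segment. For such bodies no inner product is needed.

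**Theorem 3.1.** *Let $H$ be a reflexive Banach space with a strictly convex norm. Every pair of strictly convex bodies in $H$ is identifiable.*

**Proof.** Let $(L_1,L_2)$ be equivalent to the given pair $(K_1,K_2)$, and call the common function $f$. Least deviation decompositions exist on the domain of $f$ [4, Corollary 2.4]. Thus $f(z)=0$ means that $z/2$ belongs to both sets of a pair, and so $K_1\cap K_2=L_1\cap L_2$. For $w\ne0$, the face $F_{K_1+K_2}(w)$ is a singleton. The same therefore holds for $F_{L_1}(w)$ and $F_{L_2}(w)$.

Let $(A,B)$ be either pair, in either order, and let $(C,D)$ be the other pair. We claim that
$$\operatorname{int}A\neq\emptyset\ \Longrightarrow\ A\subseteq C\cup D. \tag{3.1}$$
Since $A\cap B\subseteq C$, it suffices to consider $x\in\operatorname{int}A\setminus B$. Let $b$ be its nearest point in $B$, and put $v=x-b$. By separation there is a unit functional $w\in N_B(b)$ with $\langle w,v\rangle=\|v\|$. For $(y_1,y_2)\in A\times B$,
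$$\|y_1-y_2\|\ge\langle w,y_1-y_2\rangle\ge\langle w,y_1+y_2-2b\rangle.$$
Equality holds at $(b+\lambda v,b)$, and this pair lies in $A\times B$ for $\lambda$ near $1$. For these $\lambda$ we get $f(2b+\lambda v)=\lambda\|v\|$. Moreover, $w\in\partial f(2b+v)$.

For a small $\epsilon>0$, take least deviation decompositions $(c_\pm,d_\pm)\in C\times D$ of $2b+(1\pm\epsilon)v$. Their midpoint $(c,d)$ decomposes $2b+v$ with deviation at most $\|v\|$. It is therefore a least deviation decomposition, and the triangle inequality just used is an equality. Strict convexity of the norm gives $c_\pm-d_\pm=(1\pm\epsilon)v'$, where $v'=c-d$. Hence
$$c_\pm=b+(1\pm\epsilon)\frac{v+v'}2,\qquad d_\pm=b+(1\pm\epsilon)\frac{v-v'}2.$$

By the subdifferential formula [4, Corollary 5.4], there is a functional $u$ such that
$$\langle u,v'\rangle=\|v'\|>0,\qquad w-u\in N_C(c),\qquad w+u\in N_D(d).$$
At least one of $w-u$ and $w+u$ is nonzero. If $w-u\ne0$, both $c_+$ and $c_-$ lie in the singleton $F_C(w-u)$. Then $v'=-v$ and $x=d\in D$. If $w+u\ne0$, we get $x=c\in C$ in the same way. This proves (3.1).

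It follows that $K_1\cup K_2\subseteq L_1\cup L_2$, with equality if both $L_i$ have interior points. Suppose instead that $L_1$ has empty interior. Then $K_1\cup K_2\subseteq L_2$ by density, and (3.1) applied to $L_2$ gives $L_2=K_1\cup K_2$. This union is convex, so $K_1\cap K_2\neq\emptyset$. Proposition 2.1 yields
$$L_1+L_2=K_1+K_2=(K_1\cap K_2)+L_2.$$
Comparing support functions gives $L_1=K_1\cap K_2$, which completes the proof. □

**Example 3.2.** The assumption on the norm cannot be omitted. Give $\mathbb R^2$ the maximum norm, and take the round unit disks centered at $(5,t)$ and $(-5,-t)$, where $|t|\le1$. The deviation of any decomposition is the first coordinate of $y_1-y_2$. These pairs are therefore all equivalent.

## 4. Ambiguity and Right Angles

In Sections 4–7, $H$ is the Euclidean space $\mathbb R^n$. An *open quadrant* is a set $\{\lambda\omega+\mu\xi:\lambda,\mu>0\}$, where $\omega$ and $\xi$ are nonzero orthogonal vectors. The key to the problem is that one normal vector in a suitable quadrant forces the whole quadrant to be normal.

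**Lemma 4.1.** *Let $(K_1,K_2)$ and $(L_1,L_2)$ be equivalent, and let $p_1\in K_1\setminus(L_1\cup L_2)$. Put*
$$p_2=P_{K_2}p_1,\qquad q_i=P_{L_i}p_1,\qquad\omega=p_1-q_1,\qquad\xi=p_1-q_2.$$
*Let $Q$ be the open quadrant spanned by $\omega$ and $\xi$. If $Q$ meets $N_{K_1}(p_1)$, then*
$$\overline Q\subseteq N_{K_1}(p_1)\cap N_{K_2}(p_2)\cap N_{L_1}(q_1)\cap N_{L_2}(q_2).$$

**Proof.** The vectors $\omega\in N_{L_1}(q_1)$ and $\xi\in N_{L_2}(q_2)$ are nonzero, and they are orthogonal by (2.3). Take $\nu=\lambda\omega+\mu\xi\in Q\cap N_{K_1}(p_1)$, scaled so that $\lambda\mu=1$. Put $x_k=p_1+k\nu$, so that $P_{K_1}x_k=p_1$.

We show by induction that $P_{L_i}x_k=q_i$ for all integers $k\ge0$. Assume this for $k$, and write $P_{L_i}x_{k+1}=q_i+\gamma_i$. Since $\langle\gamma_1,\omega\rangle\le0$ and $\langle\gamma_2,\xi\rangle\le0$, inequality (2.1) gives
$$\|\gamma_1\|^2\le\langle\gamma_1,\nu\rangle\le\mu\langle\gamma_1,\xi\rangle,\qquad\|\gamma_2\|^2\le\langle\gamma_2,\nu\rangle\le\lambda\langle\gamma_2,\omega\rangle.$$
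At $x_{k+1}$, relation (2.3) reads $\langle\omega-\gamma_1,\xi-\gamma_2\rangle=0$. Therefore
$$\langle\gamma_1,\gamma_2\rangle=\langle\gamma_1,\xi\rangle+\langle\gamma_2,\omega\rangle\ge\frac{\|\gamma_1\|^2}{\mu}+\frac{\|\gamma_2\|^2}{\lambda}\ge2\|\gamma_1\|\,\|\gamma_2\|.$$
By the Cauchy-Schwarz inequality, every term of this chain vanishes. Thus $\gamma_1=\gamma_2=0$. Letting $k\to\infty$, we obtain
$$Q\cap N_{K_1}(p_1)\subseteq N_{L_1}(q_1)\cap N_{L_2}(q_2). \tag{4.1}$$

Now let $\nu'\in Q$ be close to $\nu$. Then $\omega+\nu'$ is a positive combination of $\omega$ and $\nu$, and $\xi+\nu'$ is a positive combination of $\xi$ and $\nu$. By (4.1), the point $x=p_1+\nu'$ satisfies $P_{L_i}x=q_i$. Consequently $P_{K_1}x+P_{K_2}x=p_1+p_2$. Adding the inequalities (2.1) for $K_1$ and $K_2$, at the points $x$ and $p_1$, gives
$$\|P_{K_1}x-p_1\|^2+\|P_{K_2}x-p_2\|^2\le0.$$
In particular, $\nu'\in N_{K_1}(p_1)$.

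The set $Q\cap N_{K_1}(p_1)$ is thus nonempty, open and closed in $Q$, so it equals $Q$. By (4.1), $Q$ is contained in the normal cone to the common sum at $q_1+q_2=p_1+p_2$. This cone is closed and lies in all four normal cones. □

**Definition 4.2.** A planar body has a *square corner* if its boundary contains two perpendicular nondegenerate segments with a common endpoint. A *shadow* of a body in $\mathbb R^n$ is its orthogonal projection onto a two-dimensional subspace.

**Theorem 4.3.** *Let $K_1,K_2\subset\mathbb R^n$ be nonempty compact convex sets such that $M=K_1+K_2$ has interior points. If no shadow of $M$ has a square corner, then $(K_1,K_2)$ is identifiable.*

**Proof.** Suppose that an equivalent pair $(L_1,L_2)$ is not a rearrangement. The two intersections agree by (2.2), so the unions differ. After relabeling, $K_1\not\subseteq L_1\cup L_2$.

Let $p_1$ maximize the differentiable function $d_{L_1}^2d_{L_2}^2$ over $K_1$. The maximum is positive, and we adopt the notation of Lemma 4.1. The gradient at $p_1$ is
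$$2\|\xi\|^2\omega+2\|\omega\|^2\xi\in Q\cap N_{K_1}(p_1).$$
By the lemma, $\omega$ and $\xi$ are normal to all four sets at the corresponding points. They are also normal to $M$ at $z=p_1+p_2$.

Let $\Pi$ be the plane spanned by $\omega$ and $\xi$. We prove that the shadow of $M$ on $\Pi$ has a square corner at the image of $z$. By symmetry, it suffices to show that $\langle\xi,\cdot\rangle$ is not constant on $F_M(\omega)$.

Assume that it is constant. Then $F_{L_i}(\omega)\subseteq q_i+\Pi^\perp$. For any $x\in p_1+\Pi$, the point $q_i$ is the nearest point of $q_i+\Pi^\perp$ to $x$. Hence, for such $x$,
$$\langle P_{L_i}x-q_i,\omega\rangle=0\ \Longrightarrow\ P_{L_i}x=q_i. \tag{4.2}$$

First take $x=q_2=p_2+\omega$. Its projections onto $L_2$ and $K_2$ are $q_2$ and $p_2$. The rectangle property shows that $P_{L_1}x-p_2$ is orthogonal to $\omega$, and so is $q_1-p_2=\xi$. By (4.2) and (2.3), we get $P_{L_1}q_2=q_1$ and $P_{K_1}q_2=p_1$. Thus
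$$-\xi\in N_{K_1}(p_1),\qquad\omega-\xi\in N_{L_1}(q_1).$$

Next take
$$x=q_2+\omega-\xi=p_1+\omega-2\xi=q_1+2(\omega-\xi).$$
Its projections onto $K_1$ and $L_1$ are $p_1$ and $q_1$. Therefore $p_1-P_{L_2}x$ is orthogonal to $\omega$, and (4.2) gives $P_{L_2}x=q_2$. This means that $\omega-\xi\in N_{L_2}(q_2)$.

We may now apply Lemma 4.1 at the point $q_2\in L_2$, with the two pairs exchanged. The relevant quadrant is spanned by $q_2-p_2=\omega$ and $q_2-p_1=-\xi$. We conclude that $-\xi\in N_M(z)$. Since also $\xi\in N_M(z)$, the set $M$ lies in a hyperplane, which is a contradiction. □

A hypothesis on just one of the two sets is enough.

**Corollary 4.4.** *Let $K_1\subset\mathbb R^n$ be a body such that any two nonzero normals at the same point make an acute angle. This holds, in particular, if $K_1$ is smooth. Then $(K_1,K_2)$ is identifiable for every nonempty compact convex set $K_2$.*

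**Proof.** A square corner in a shadow of $K_1+K_2$ gives two nonzero orthogonal normals at a point $p_1+p_2$ of the sum. Both would belong to $N_{K_1}(p_1)$. □

**Remark 4.5.** For $n\geq2$, "acute" cannot be replaced by "acute or right": take concentric balls of radii $2$ and $1$ for $A_i$ and $B_i$ in Example 1.2. The interiority assumption in Theorem 4.3 is needed too. Two singletons may be r|otated about their midpoint without changing (1.1). Boundedness is also essential, since all pairs of mutually polar cones are equivalent.

## 5. Localizing the Squared Distance

We turn to sufficient conditions for equivalence. Let $K$ be nonempty, compact and convex, and let $\sigma$ be a closed convex cone. Define
$$m_K^\sigma(x):=\max_{u\in\sigma}\{2\langle x,u\rangle-2h_K(u)-\|u\|^2\}.$$
The minimax theorem gives $m_K^{\mathbb R^n}=d_K^2$. If $h_K=\langle p,\cdot\rangle$ on $\sigma$, then $m_K^\sigma(x)=\|P_\sigma(x-p)\|^2$.

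For compact pairs with the same sum, we put
$$\alpha:=h_{K_1}-h_{L_1},\qquad\beta:=h_{K_1}-h_{L_2},\qquad\Omega:=\{u:\alpha(u)\beta(u)\ne0\}.$$
Thus $u\notin\Omega$ exactly when $\{h_{K_1}(u),h_{K_2}(u)\}=\{h_{L_1}(u),h_{L_2}(u)\}$.

Part (i) below is an inclusion–exclusion formula in the spirit of the Brianchon–Gram relation. We use Hadwiger's Euler characteristic. This is the linear functional on the span of the $0$–$1$ indicator functions of compact convex sets that takes the value $1$ on each nonempty such set [1, Chapter I].

**Lemma 5.1.** *Let $K,K_i,L_i$ be nonempty compact convex sets, with $K_1+K_2=L_1+L_2$.*

(i) *If the closed convex cones $\sigma_1,\dots,\sigma_k$ cover $\mathbb R^n$, and $\sigma_I:=\bigcap_{j\in I}\sigma_j$, then*
$$d_K^2=\sum_{\emptyset\ne I\subseteq\{1,\dots,k\}}(-1)^{|I|-1}m_K^{\sigma_I}.$$

(ii) *If $\sigma\cap\Omega=\emptyset$, then $\{m_{K_1}^\sigma(x),m_{K_2}^\sigma(x)\}=\{m_{L_1}^\sigma(x),m_{L_2}^\sigma(x)\}$ for all $x$.*

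(iii) *Let $\sigma$ be polyhedral. Suppose that $h_{K_i}=\langle p_i,\cdot\rangle$ and $h_{L_i}=\langle q_i,\cdot\rangle$ on $\sigma$, where $p_1+p_2=q_1+q_2$. Put $\omega=p_1-q_1$ and $\xi=p_1-q_2$. If $\langle P_E\omega,\xi\rangle=0$ whenever $E$ is the linear span of a face of $\sigma$, then*
$$m_{K_1}^\sigma+m_{K_2}^\sigma=m_{L_1}^\sigma+m_{L_2}^\sigma. \tag{5.1}$$

**Proof.** Fix $x$. For $r\geq0$, the set
$$U_K(r):=\{u:2\langle x,u\rangle-2h_K(u)-\|u\|^2\ge r\}$$
is compact and convex. It meets $\sigma$ if and only if $m_K^\sigma(x)\ge r$. Apply the Euler characteristic to the inclusion–exclusion formula for the sets $U_K(r)\cap\sigma_j$. Integrating over $r\ge0$ gives (i).

In (ii), the indicator functions of the two sets $U_{K_i}(r)\cap\sigma$ have the same sum as those of the two sets $U_{L_i}(r)\cap\sigma$. For each $r$, therefore, the same number of sets is nonempty on each side. This proves (ii).

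For (iii), recall that $P_\sigma y=P_Ey$, where $E$ is the span of the face whose relative interior contains $P_\sigma y$. The continuous function $t\mapsto\langle P_\sigma(y+t\omega),\xi\rangle$ takes its values among the finitely many numbers $\langle P_Ey,\xi\rangle$. It is therefore constant.

The function $G=\|P_\sigma(\cdot)\|^2$ has gradient $2P_\sigma$. Its derivative in the direction $\xi$ is thus invariant under translation by $\omega$, and so
$$G(y)+G(y+\omega+\xi)=G(y+\omega)+G(y+\xi).$$
Taking $y=x-p_1$ gives (5.1). □

## 6. Compact Sets in the Plane

In dimension two, Lemmas 4.1 and 5.1 together give a complete answer.

**Theorem 6.1.** *Two pairs of nonempty compact convex sets in the Euclidean plane are equivalent if and only if:*

(i) *they have the same sum;*

(ii) *every connected component of $\Omega$ is an open quadrant on which the four support functions are linear.*

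**Proof.** Suppose that the pairs are equivalent. Then (i) holds. At a given $u\in\Omega$, one of the four support functions is strictly larger than the other three. We may assume that it is $h_{K_1}$.

Take $p_1\in F_{K_1}(u)$. This point lies outside $L_1\cup L_2$, and in the notation of Lemma 4.1,
$$\langle\omega,u\rangle\ge\alpha(u)>0,\qquad\langle\xi,u\rangle\ge\beta(u)>0.$$
Since $\omega,\xi$ form an orthogonal basis of the plane, $u\in Q\cap N_{K_1}(p_1)$. By the lemma, all four support functions are linear on $\overline Q$. On that set, $\alpha=\langle\omega,\cdot\rangle$ and $\beta=\langle\xi,\cdot\rangle$. The product $\alpha\beta$ is positive on $Q$ and zero on its boundary. Hence $Q$ is the component of $\Omega$ containing $u$.

Conversely, assume (i) and (ii). Cover the plane by the closures of the components of $\Omega$, together with finitely many closed convex sectors disjoint from $\Omega$. These sectors satisfy (5.1) by Lemma 5.1(ii). So does any intersection of two or more distinct members of the cover.

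On the closure of a component, the nonzero linear forms $\alpha$ and $\beta$ vanish on different boundary rays. Their representing vectors $\omega$ and $\xi$ are therefore parallel to the two perpendicular rays. Lemma 5.1(iii) applies and gives (5.1) there as well. Lemma 5.1(i) now yields (2.2). □

**Remark 6.2.** In Example 1.3, the vertices of $T(s,t)$ depend affinely on $(s,t)$, so the two sums agree. On the normal cone at either acute vertex, one of $\alpha,\beta$ vanishes identically. Hence $\Omega$ is the open negative quadrant, and Theorem 6.1 applies.

The condition in Theorem 4.3 turns out to be exact in the plane.

**Theorem 6.3.** *For a body $M\subset\mathbb R^2$, the following are equivalent:*

(i) *every pair of compact convex sets with sum $M$ is identifiable;*

(ii) *$M$ has no square corner.*

**Proof.** Theorem 4.3 gives (ii) ⇒ (i). For the converse, regard support functions as $2\pi$-periodic functions of an angle. Recall that a continuous periodic function $h$ is a support function exactly when the distribution $h''+h$ is a nonnegative measure [6].

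Suppose that $M$ has a square corner. After a rotation, the measure $S=h_M''+h_M$ has atoms at $0$ and $\pi/2$, and no mass between them. Since $\int\cos\,dS=\int\sin\,dS=0$, it charges both $(\pi/2,3\pi/2)$ and $(\pi,2\pi)$.

Choose $\theta_0\in(\pi,3\pi/2)$ so that $S$ charges both $I_1=(\pi/2,\theta_0]$ and $I_2=[\theta_0,2\pi)$. If $S$ charges $(\pi,3\pi/2)$, a median of its restriction to that interval will do. Otherwise any choice works.

Define signed measures
$$\mu_j=S|_{I_j}+s_j\delta_0+t_j\delta_{\pi/2},\qquad s_j=-\int_{I_j}\cos\,dS,\qquad t_j=-\int_{I_j}\sin\,dS.$$
They annihilate $\cos$ and $\sin$, and we have $s_1>0$ and $t_2>0$. Hence there are continuous periodic functions $g_j$ with $g_j''+g_j=\mu_j$ such that
$$g_1=0\ \text{ on }[\theta_0,2\pi],\qquad g_2=0\ \text{ on }[\pi/2,\theta_0].$$
On $[0,\pi/2]$, they equal $s_1\sin\theta$ and $t_2\cos\theta$, respectively.

Each $|\mu_j|$ is bounded by a multiple of $S$. For small $\epsilon>0$, the functions
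$$\tfrac12h_M\pm\epsilon(g_1+g_2)\qquad\text{and}\qquad\tfrac12h_M\pm\epsilon(g_1-g_2)$$
are therefore the support functions of two pairs with sum $M$. For these pairs, $\Omega$ is the open positive quadrant, and all four functions are linear on it. Theorem 6.1 shows that the pairs are equivalent. Their unions have different support functions at $\theta=\pi/4$, so (i) fails. □

## 7. Polytopes

For polytopes, the information contained in the least deviation function can be listed in every dimension. For $u\in\mathbb R^n$, define the *face gap*
$$\delta_{K_1,K_2}(u):=\delta\big(\operatorname{aff}F_{K_1}(u),\ \operatorname{aff}F_{K_2}(u)\big).$$
This is the distance between two affine subspaces, and it depends only on the face $F=F_{K_1+K_2}(u)$. Let $E$ be the span of the normal cone of $F$. Then
$$\delta_{K_1,K_2}(u)=\|P_E(p_1-p_2)\|\qquad\text{for all }p_i\in F_{K_i}(u). \tag{7.1}$$

**Theorem 7.1.** *Let $K_1,K_2\subset\mathbb R^n$ be polytopes, and let $L_1,L_2\in C(\mathbb R^n)$. The two pairs are equivalent if and only if they have the same sum and the same face gap at every nonempty face of that sum.*

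**Proof.** In both directions we have a common sum $M$. Its summands $L_1,L_2$ are then polytopes [6].

Suppose that the pairs are equivalent, with common function $f$. Fix $F=F_M(u)$. For $z\in F$, the least deviation decomposition in $K_1\times K_2$ lies in $\operatorname{ri}G_1\times\operatorname{ri}G_2$ for some faces $G_i\subseteq F_{K_i}(u)$. It is a local, and hence global, solution of the decomposition problem for the affine hulls of these faces. Thus
$$f(z)=f_{\operatorname{aff}G_1,\operatorname{aff}G_2}(z).$$
The other pair similarly supplies faces $G_i'\subseteq F_{L_i}(u)$.

There are only finitely many choices of faces. Some quadruple $(G_1,G_2,G_1',G_2')$ therefore occurs on a subset of positive outer measure in $\operatorname{aff}F$, where counting measure is used if $F$ is a vertex. It follows that
$$\operatorname{aff}G_1+\operatorname{aff}G_2=\operatorname{aff}F=\operatorname{aff}G_1'+\operatorname{aff}G_2'.$$

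The square of the least deviation function of two affine subspaces is a polynomial of degree at most two on their sum. Our two polynomials agree on a set of positive outer measure, and hence on all of $\operatorname{aff}F$. In particular, they have the same minimum. These minima are the squared gaps of $(\operatorname{aff}G_1,\operatorname{aff}G_2)$ and $(\operatorname{aff}G_1',\operatorname{aff}G_2')$. The directions of each pair span $E^\perp$, so by (7.1) they are the squared face gaps at $F$.

Conversely, suppose that all face gaps agree. Let $\sigma$ be the normal cone of a face $F$ of $M$. Choose a point of $F$ and write it as $p_1+p_2=q_1+q_2$, with $p_i\in K_i$ and $q_i\in L_i$. On $\sigma$, the four support functions are represented by these four points.

Each face of $\sigma$ is the normal cone of a face of $M$ containing $F$. If $E$ is its span, (7.1) gives
$$0=\|P_E(p_1-p_2)\|^2-\|P_E(q_1-q_2)\|^2=4\langle P_E\omega,\xi\rangle, \tag{7.2}$$
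where $\omega=p_1-q_1$ and $\xi=p_1-q_2$. By Lemma 5.1(iii), every cone of the normal fan of $M$ satisfies (5.1). These cones cover $\mathbb R^n$, and their family is closed under intersection. Lemma 5.1(i) now gives (2.2). □

Right angles in a shadow can be replaced here by right angles in the sum itself.

**Corollary 7.2.** *Let $K_1,K_2\subset\mathbb R^n$ be polytopes such that $M=K_1+K_2$ has interior points. Suppose that no two facets of $M$ meet at a right angle along a face of codimension two. Then $(K_1,K_2)$ is identifiable.*

**Proof.** Let $(L_1,L_2)$ be an equivalent pair, and suppose that $\Omega\ne\emptyset$. Among the cones of the normal fan that meet $\Omega$, choose one, $\sigma$, of least dimension $k$. Let $E$ be its span.

On $\sigma$, the functions $\alpha$ and $\beta$ are represented by the nonzero vectors $P_E\omega$ and $P_E\xi$. These are orthogonal by (7.2), so $k\ge2$.

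By minimality, one of $\alpha,\beta$ vanishes identically on each facet of $\sigma$. Each of them can do so on at most one facet. Since $M$ has interior points, $\sigma$ is pointed and has at least $k$ facets. Hence $k=2$, and the two boundary rays of $\sigma$ are orthogonal to $P_E\omega$ and $P_E\xi$, respectively. These rays are therefore perpendicular, contrary to the hypothesis.

Thus $\Omega=\emptyset$. Lemma 5.1(ii), with $\sigma=\mathbb R^n$, shows that $\{d_{K_1}(x),d_{K_2}(x)\}=\{d_{L_1}(x),d_{L_2}(x)\}$ for all $x$. The two pairs have the same union and the same intersection. □

## 8. Sums of Two Projections

The sum of the projections determines the left-hand side of (2.2) up to an additive constant. A single interior point removes this constant.

**Proposition 8.1.** *Let $H$ be a Hilbert space, and let $K_i,L_i\in C(H)$ with $\operatorname{int}K_1\ne\emptyset$. The two pairs are equivalent if and only if*
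$$P_{K_1}+P_{K_2}=P_{L_1}+P_{L_2}. \tag{8.1}$$

**Proof.** Necessity is part of Proposition 2.2. Assume (8.1), and write $R_K=I-P_K$. The difference between the two sides of (2.2) is a constant $\kappa$. On $K_1$ we have $R_{K_2}=R_{L_1}+R_{L_2}$, and hence
$$\kappa=2\langle R_{L_1}x,R_{L_2}x\rangle\qquad\text{for all }x\in K_1.$$

Take $x\in\operatorname{int}K_1$ and $s>0$ small enough that $x'=x+sR_{L_1}x\in K_1$. Then $R_{L_1}x'=(1+s)R_{L_1}x$. With $\Delta=R_{L_2}x'-R_{L_2}x$, this gives
$$R_{K_2}x'-R_{K_2}x=(x'-x)+\Delta.$$
The left-hand side has norm at most $\|x'-x\|$, while $\langle\Delta,x'-x\rangle\ge0$. Therefore $\Delta=0$. It follows that $\kappa=(1+s)\kappa$, so $\kappa=0$. □

For example, if $K_1$ is a smooth body in $\mathbb R^n$ and $K_2$ is any nonempty compact convex set, the mapping $P_{K_1}+P_{K_2}$ determines $K_1\cup K_2$ and $K_1\cap K_2$.

Moreau's theorem writes the identity, which is the projection onto the whole space, as a sum of two projections in many ways. Our last result shows that the projection onto a body can be split only in the presence of a right angle.

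**Corollary 8.2.** *Let $M\subset\mathbb R^n$ be a body, where $n\ge2$. Assume either that no shadow of $M$ has a square corner, or that $M$ is a polytope with no right dihedral angle. If $P_M=P_{L_1}+P_{L_2}$ with $L_i\in C(\mathbb R^n)$, then $\{L_1,L_2\}=\{M,\{0\}\}$.*

**Proof.** By Proposition 8.1, the pair $(L_1,L_2)$ is equivalent to $(M,\{0\})$. Theorem 4.3 or Corollary 7.2 then gives
$$L_1\cup L_2=M\cup\{0\},\qquad L_1\cap L_2\subseteq\{0\}.$$
The set $M\setminus\{0\}$ is connected, so it lies in one of the two closed sets, say $L_1$. Thus $M\subseteq L_1$. Since $L_1+L_2=M$ is bounded, we obtain $L_2=\{0\}$ and $L_1=M$. □
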